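# A short proof of the minimax rates for private distributed functional mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Lin and Yu (2024) determined, up to logarithmic factors, the minimax rate for estimating a mean function from discretely observed curves under central and federated differential privacy. We give a short, self-contained proof. The upper bound reduces to the bias and variance of one clipped Fourier coefficient. The lower bound reduces to an inequality about a single record, proved by splitting a difference of densities and applying the Cauchy–Schwarz inequality. The argument covers an unknown sampling density, heterogeneous servers, approximate privacy and interaction over many rounds. It needs weaker conditions on $\delta$ than the original, and it remains valid when servers reuse their data.

*Keywords:* Differential privacy; Federated learning; Functional mean estimation; Minimax lower bounds.

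## 1 Introduction

Longitudinal studies record a few noisy values of a curve for each participant, and the records often sit at institutions that cannot pool them. Differential privacy (DP; e.g. Dwork and Roth, 2014) limits what an institution may reveal about any one participant. The statistical question is how much accuracy this costs.

Suppose that $S$ servers each hold $n$ curves of smoothness $\alpha$, with each curve observed at $m$ random points. Xue, Lin and Yu (2024), abbreviated XLY, show that under federated $(\epsilon,\delta)$-DP the minimax risk for the mean function is, up to logarithmic factors,

$$
\Psi=(Snm)^{-\frac{2\alpha}{2\alpha+1}}+(Sn^2m\epsilon^2)^{-\frac{\alpha}{\alpha+1}}+(Sn)^{-1}+(Sn^2\epsilon^2)^{-1}. \tag{1}
$$

The first and third terms form the non-private rate of Cai and Yuan (2011). In the February 2026 version of XLY, this main result consists of Theorems 4 and 5, which also treat heterogeneous servers, and their single-server counterparts, Theorems 2 and 3. We reprove the bounds in all four. Related work and the sources of our ideas are discussed in Appendix A.

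### 1.1 List of contributions

For the upper bound, we estimate $\mu f$, the product of the mean function and the sampling density. This takes one scalar calculation, and dividing by an estimate of $f$ gives a one-round estimator. The guarantee for XLY's gradient descent follows from the same calculation. No random matrices appear.

For the lower bound, privacy enters only through Lemma 3, which concerns one record. Both sides of that inequality are homogeneous in the test statistic, so no tail bound for the statistic is needed. The lemma serves for all four terms of (1), in both the central and federated models. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs.

| Step | XLY | This paper |
|---|---|---|
| Unknown density | Matrix concentration in every round | One pointwise inequality |
| Sampling error | Five-term decomposition on a good event | Bias and variance of a scalar |
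| Effect of $\delta$ | Exponential moments of products of scores, truncation, a quadratic inequality | Cauchy–Schwarz for one record |
| Interaction | Information bounds conditional on each history | One orthogonality identity |
| From information to risk | Van Trees inequality; for central DP, a score attack and two cited lower bounds | The divergence theorem |

### 1.2 Notation

Write $[k]=\{1,\dots,k\}$, and let $[x]_R$ be the point of $[-R,R]$ nearest to $x$. For a random vector $W$, put $\|W\|_{\mathbb P}=(\mathbb E\|W\|_2^2)^{1/2}$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Set $\bar\delta=\delta\log(e/\delta)$, with $\bar\delta=0$ when $\delta=0$. Constants in $\lesssim$ and $\asymp$ depend only on the constants in the assumptions and hypotheses.

## 2 Privacy notions and minimax risks

A *record* consists of all $m$ observations of one curve.

**Definition 1 (Central DP, CDP).** A mechanism $Q$ is $(\epsilon,\delta)$-DP if $Q(E\mid D)\le e^\epsilon Q(E\mid D')+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record.

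**Definition 2 (Federated DP, FDP).** Server $s\in[S]$ splits its $n_s$ records in advance into batches of sizes $b_s^1,\dots,b_s^T$. In round $t$ it publishes a message computed from its $t$th batch, the messages of earlier rounds and fresh randomness. For every value of the earlier messages, this must be $(\epsilon_s,\delta_s)$-DP in the batch. The collection $Z$ of all messages is the *transcript*.

CDP is the case $S=T=1$. Put $N=\sum_s n_s$. For given batch sizes, the minimax risk is

$$
\mathcal R=\inf_Q\ \inf_{\widetilde\mu}\ \sup_P\ \mathbb E\|\widetilde\mu(Z)-\mu\|_{L^2}^2,
$$

where $Q$ ranges over FDP protocols and $P$ over the distributions of Section 3.1.

## 3 Functional mean estimation with CDP and FDP

### 3.1 Problem setup

Let $\phi_1=1$, $\phi_{2k}(x)=\sqrt2\cos(2\pi kx)$ and $\phi_{2k+1}(x)=\sqrt2\sin(2\pi kx)$ on $[0,1]$, and write $\Phi_r=(\phi_1,\dots,\phi_r)^\top$. Fix $\alpha>1$ and $A\ge1$. As in display (3) of XLY, the Sobolev ball $\mathcal W$ consists of the Fourier series $g$ with

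$$
\|g\|_\alpha^2:=\sum_{\ell\ge1}\ell^{2\alpha}\langle g,\phi_\ell\rangle^2\le A^2 .
$$

A ball with $A<1$ would contain no density. Suppressing the indices of the server and the curve, a record is $\{(X_j,Y_j)\}_{j=1}^m$, where

$$
Y_j=\mu(X_j)+U(X_j)+\xi_j. \tag{2}
$$

All the variables $X$, $U$ and $\xi$ are independent, within and across records.

**Assumption 1.** The sampling points have a common unknown density $f\in\mathcal W$ with $1/L\le f\le L$, for a constant $L>1$.

**Assumption 2.** **(a)** $\mu\in\mathcal W$. **(b)** Each $U$ is centred, lies in $\mathcal W$ almost surely, and has $\sup_x\|U(x)\|_{\psi_2}\le C_U$. **(c)** Each $\xi_j$ is centred, with $\|\xi_j\|_{\psi_2}\le C_\xi$.

### 3.2 Private functional mean estimation

**Algorithm 1 (Private ratio estimator).** The inputs are an integer $r\ge1$, weights $\nu_s\ge0$ summing to one, a number $\Lambda\ge\log(eN)$ and a sufficiently large constant $C_R$. For $\ell\in[r]$, set

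$$
R_\ell=C_R\big(\ell^{-\alpha}+\sqrt{\Lambda/m}\big),\qquad
\sigma_{s\ell}^2=\frac{64\log(2/\delta_s)\,R_\ell\sum_{k\le r}R_k}{n_s^2\epsilon_s^2}.
$$

1. With independent $w_{s\ell}\sim N(0,\sigma_{s\ell}^2)$, server $s$ publishes
$$
G_{s\ell}=\frac1{n_s}\sum_{i=1}^{n_s}\Big[\frac1m\sum_{j=1}^mY_j^{(s,i)}\phi_\ell(X_j^{(s,i)})\Big]_{R_\ell}+w_{s\ell},\qquad \ell\in[r].
$$
2. It also publishes $F_{s\ell}$, defined in the same way with every $Y$ replaced by $1$ and with new noise.
3. Put $\widehat g=\sum_{s,\ell}\nu_sG_{s\ell}\phi_\ell$ and $\widehat f=\sum_{s,\ell}\nu_sF_{s\ell}\phi_\ell$. Output $\widetilde\mu=\widehat g/(\widehat f\vee L^{-1})$.

The variance contributed by server $s$ will be of order at most

$$
v_s=\frac1{n_s}+\frac r{n_sm}+\frac{\log(2/\delta_s)}{n_s^2\epsilon_s^2}\Big(1+\frac{r^2\Lambda}m\Big).
$$

We call the design *homogeneous* if $n_s\asymp n$, $\epsilon_s\asymp\epsilon$ and $\delta_s\asymp\delta$. In that case we put

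$$
x_*=(Snm)^{1/(2\alpha+1)}\wedge(Sn^2m\epsilon^2)^{1/(2\alpha+2)},\qquad r_*=\lceil x_*\rceil .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\delta_s\in(0,1)$ and $0<\epsilon_s\le4\log(2/\delta_s)$.*

1. *Algorithm 1 satisfies FDP with $T=1$.*
2. *Its risk satisfies $\mathbb E\|\widetilde\mu-\mu\|_{L^2}^2\lesssim\sum_s\nu_s^2v_s+r^{-2\alpha}$. In particular, for $\nu_s\propto1/v_s$ and $\Lambda=\log(eN)$,*
$$
\mathbb E\|\widetilde\mu-\mu\|_{L^2}^2\lesssim
\frac{r^2\log(eN)\max_s\log(2/\delta_s)}{\sum_s(rn_sm\wedge n_s^2m\epsilon_s^2\wedge r^2n_s\wedge r^2n_s^2\epsilon_s^2)}+r^{-2\alpha}. \tag{3}
$$
3. *In a homogeneous design, these choices and $r=r_*$ give risk $\lesssim\Psi\log(eN)\log(2/\delta)$.*

XLY state their upper bounds for projected gradient descent, which can be written as follows. Let $\Pi$ be the $L^2$ projection onto $\mathcal W\cap\operatorname{span}(\phi_1,\dots,\phi_r)$. Start from $\mu_0=0$ and set

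$$
\mu_{t+1}=\Pi(\mu_t+\gamma\widehat g_t),\qquad 0\le t<T. \tag{4}
$$

Here $\widehat g_t$ is the statistic $\widehat g$ computed from the residuals $Y_j-\mu_t(X_j)$ of fresh batches, with $\lfloor n_s/T\rfloor$ in place of $n_s$.

**Corollary 1.** *In the setting of Theorem 1, fix a constant $\gamma\in(0,1/L]$ and suppose $(L/\gamma)\log N\le T\le\min_sn_s$. Then (4) satisfies FDP, and*

$$
\mathbb E\|\mu_T-\mu\|_{L^2}^2\lesssim T^2\sum_s\nu_s^2v_s+r^{-2\alpha}.
$$

With $\Lambda=\log^2(N/\eta)$, where $\eta<1/10$ is a failure probability, (4) is Algorithm 2 of XLY, except that their noise constant is 16. Our privacy proof also works with 16 when $\epsilon_s\le2\log(2/\delta_s)$. Taking $T\asymp\log N$ gives their Theorem 4 without its side conditions on $r$. The high-probability bound in their Theorem 2 is recovered in Appendix B.2.

### 3.3 Optimality and minimax lower bounds

Define

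$$
J(r)=\sum_{s=1}^S\sum_{t=1}^T\big\{rb_s^t\wedge(b_s^t)^2(\epsilon_s^2+r\bar\delta_s)\big\}.
$$

**Theorem 2.** *Let $\epsilon_s\in(0,1]$ and $\delta_s\in[0,1]$. The number of rounds and the batch sizes are arbitrary.*

1. *(Heterogeneous design.) It holds that*
$$
\mathcal R\gtrsim\sup_{r\ge1}\frac{r^2}{mJ(r)+r^{2\alpha+2}}\ \vee\ \frac1{J(1)+1}, \tag{5}
$$
*where the supremum is over integers.*
2. *(Homogeneous design.) If $\bar\delta\lesssim\epsilon^2/r_*$, then $\mathcal R\gtrsim\Psi\wedge1$.*
3. *(Single server.) If $S=1$, then $\mathcal R\gtrsim\Psi\wedge1$ also holds whenever $n\delta\sqrt{m\log(e/\delta)}\lesssim1$.*

Theorems 1 and 2 establish the rate (1). The lower bound rests on the next lemma.

**Lemma 3 (One record).** *Let $D$ be one of several independent records. Let $Z$ be $(\epsilon,\delta)$-DP with respect to changes of $D$, where $\epsilon\le1$ and $\delta\le1$. Suppose that $V=V(D)\in\mathbb R^r$ satisfies*

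$$
\mathbb EV=0,\qquad \mathbb EVV^\top\preceq\lambda I,\qquad \max_{\ell\in[r]}\mathbb E\exp(V_\ell^2/\lambda)\le2. \tag{6}
$$

*Then every square-integrable $h=h(Z)\in\mathbb R^r$ satisfies*

$$
\mathbb E\langle h,V\rangle\le2\sqrt\lambda\Big\{\epsilon\|h\|_{\mathbb P}+\sqrt{r\bar\delta}\,\big(\|h\|_{\mathbb P}\wedge\sqrt\delta\sup\|h\|_2\big)\Big\}. \tag{7}
$$

*In particular, $\|\mathbb E(V\mid Z)\|_{\mathbb P}^2\le8\lambda(\epsilon^2+r\bar\delta)$.*

*Remark 1 (Comparison with XLY).* Take $\delta_s\le1/2$, so that $\bar\delta_s\asymp\delta_s\log(1/\delta_s)$. Put $K(r)=\sum_s(rn_s\wedge T^{-1}n_s^2\epsilon_s^2)$. Their Theorem 5.1 is (5) with $K$ in place of $J$, under the condition $\bar\delta_s\lesssim\epsilon_s^2/(r_0m^3)$, where $r_0^{2\alpha+2}\asymp mK(r_0)$.

For $b_s^t\asymp n_s/T$, the weaker condition $\bar\delta_s\lesssim\epsilon_s^2/r_0$ already gives $J(r)\lesssim K(r)$ for $r\le r_0$. The terms with $r>r_0$ are at most $r_0^{-2\alpha}$, which is the order of the term $r=r_0$. So (5) implies their bound. Likewise, the condition in their Theorem 5.2 implies the one in part 2.

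The condition in their Theorem 3 reads $n\delta\sqrt{\log(1/\delta)}\lesssim m^{-2}(n^2m\epsilon^2)^{-1/(4\alpha+4)}$. It implies the one in part 3 when $n^2m\epsilon^2\gtrsim1$, which their choice of $r$ presupposes.

*Remark 2 (Two necessary qualifications).* The zero estimator has risk at most $A^2$, so every lower bound must be capped at a constant. This accounts for the "$+1$" and "$\wedge1$" above, which XLY omit. Also, the factor $T^{-1}$ in $K$ needs balanced batches, as in their proof. Otherwise a protocol could put almost all records in the first round and run Algorithm 1.

*Remark 3 (Data reuse).* Suppose that each server may use all its records in every round, and that the whole transcript is $(\epsilon_s,\delta_s)$-DP in each record of server $s$. Treat each server, together with its private randomness, as one batch that speaks repeatedly. The proof of Theorem 2 then applies unchanged, with $T=1$ and $b_s^1=n_s$ in $J$. This confirms, for the mean function, a conjecture in Section B.2 of XLY. Cai and Li (2026) proved the corresponding result for zero-concentrated DP.

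## 4 Conclusions

The rate (1) follows from one coefficient calculation and one inequality for a single record. In heterogeneous designs, (3) and (5) retain the gap present in XLY. Cai, Chakraborty and Vuursteen (2024b) close the analogous gap for Hölder classes. We do not address XLY's extension to varying coefficient models.

# Appendices

## A Connections with relevant literature

**Upper bounds.** The clipping radii and anisotropic noise in Algorithm 1 are those of XLY. Cai, Chakraborty and Vuursteen (2024b) independently gave a one-round clipped wavelet estimator. They analyse Hölder curves with Gaussian errors and uniform sampling, and note that other designs can be accommodated. Dividing by a density estimate is the Nadaraya–Watson device, used under privacy by Berrett, Györfi and Walk (2021).

**Lower bounds.** Correlating an output with the score of a record comes from fingerprinting and score attacks (Bun, Ullman and Vadhan, 2014; Cai, Wang and Zhang, 2023). The plan of bounding the conditional mean of the score given the transcript is that of Barnes, Chen and Özgür (2020) and Cai, Chakraborty and Vuursteen (2024a). XLY follow the latter and control $\delta$ through the tails of an inner product involving the score of a whole batch. Lemma 3 replaces that step.

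The closest short argument is that of Cai and Li (2026), and (12) below is an $(\epsilon,\delta)$ analogue of their trace contraction inequality. Their result assumes zero-concentrated DP. An $(\epsilon,\delta)$-DP mechanism need not satisfy this for any finite parameter, so their result does not give Theorem 2. Feldman, Lyu and Talwar (2026) obtain short central DP lower bounds through mutual information. Their treatment of $\delta>0$ involves the entropy of a record or the size of a discretized output, neither of which is needed here.

**Other borrowed devices.** Separating a part of mass $\delta$ is standard (e.g. Dwork and Roth, 2014), and Narayanan (2023) also controls such a remainder by second moments. The conditional independence in Step 3 of Appendix C.2 is the rectangle property from communication complexity (e.g. Bar-Yossef et al., 2004). Integrating the Cramér–Rao inequality goes back to Hodges and Lehmann (1951). Portella and Harvey (2024) and Lyu and Talwar (2024) use the divergence theorem in private lower bounds.

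## B Technical details for Section 3.2

### B.1 Proof of Theorem 1

**Step 1: Privacy.** Divide $G_{s\ell}$ and $F_{s\ell}$ by $\sigma_{s\ell}$. On two neighbouring datasets, the resulting messages are Gaussian with identity covariance. The distance $\Delta$ between their means satisfies

$$
\Delta^2\le2\sum_{\ell\le r}\frac{4R_\ell^2}{n_s^2\sigma_{s\ell}^2}=\frac{\epsilon_s^2}{8\log(2/\delta_s)}\le\frac{\epsilon_s}2 .
$$

Under the first law, the log-likelihood ratio is $N(\Delta^2/2,\Delta^2)$. It exceeds $\epsilon_s$ with probability at most $\exp\{-(3\epsilon_s/4)^2/(2\Delta^2)\}\le\delta_s$. Off that event the likelihood ratio is at most $e^{\epsilon_s}$, which proves part 1.

**Step 2: Risk.** Since $f\ge1/L$, replacing $\widehat f$ by $\widehat f\vee L^{-1}$ does not increase its distance from $f$. Hence, pointwise,

$$
|\widetilde\mu-\mu|\le L|\widehat g-\mu f|+L\|\mu\|_\infty|\widehat f-f|.
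$$

Lemma 4 below bounds the risk of $\widehat g$. It also bounds the risk of $\widehat f$, which is the case $\mu=1$, $U=\xi=0$. Lemma 5 gives $\|\mu\|_\infty\lesssim1$. For $\nu_s\propto1/v_s$ we have $\sum_s\nu_s^2v_s=(\sum_sv_s^{-1})^{-1}$, and (3) follows.

**Step 3: Homogeneous design.** Both $x_*/(Snm)$ and $x_*^2/(Sn^2m\epsilon^2)$ are at most $x_*^{-2\alpha}\le\Psi$. Part 3 follows from (3) and $x_*\le r_*\le x_*+1$. ∎

### B.2 Proof of Corollary 1

Privacy follows from Step 1 above. Given the past, the residuals obey (2) with mean $\mu-\mu_t$, and $\|\mu-\mu_t\|_\alpha\le2A$. By Lemma 4, the error $e_t=\widehat g_t-(\mu-\mu_t)f$ therefore satisfies $\mathbb E\|e_t\|_{L^2}^2\lesssim T^2\sum_s\nu_s^2v_s+r^{-2\alpha}$. Now

$$
\mu_t+\gamma\widehat g_t-\mu=(1-\gamma f)(\mu_t-\mu)+\gamma e_t,\qquad 0\le1-\gamma f\le1-\gamma/L .
$$

The map $\Pi$ is 1-Lipschitz. Also, $\Pi\mu$ is the truncated Fourier series of $\mu$, which is within $Ar^{-\alpha}$ of $\mu$. Thus

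$$
\|\mu_{t+1}-\mu\|_{L^2}\le(1-\gamma/L)\|\mu_t-\mu\|_{L^2}+\gamma\|e_t\|_{L^2}+Ar^{-\alpha}.
$$

Iterating gives

$$
\|\mu_T-\mu\|_{L^2}\le\frac AN+\sum_{t<T}(1-\gamma/L)^{T-1-t}\big(\gamma\|e_t\|_{L^2}+Ar^{-\alpha}\big). \tag{8}
$$

The claim follows from Minkowski's inequality and $1/N\le\sum_s\nu_s^2/n_s$. ∎

For the high-probability form, take $S=1$ and $T\asymp\log n$, and split each $e_t$ in (8) into its added Gaussian noise $w_t$ and the rest. Apply Markov's inequality to the weighted sum of the latter parts, using the calculation in Lemma 4 with $\sigma_{s\ell}=0$. For the noise, Jensen's inequality gives $\mathbb E\exp\{\|w_t\|^2/(4\mathbb E\|w_t\|^2)\}\le\sqrt2$, and we take a union bound over $t$. With probability at least $1-\eta$,

$$
\|\mu_T-\mu\|_{L^2}^2\lesssim\frac1\eta\Big(\frac Tn+\frac{rT}{nm}+r^{-2\alpha}\Big)+\frac{T^2\log(T/\eta)\log(2/\delta)}{n^2\epsilon^2}\Big(1+\frac{r^2\Lambda}m\Big).
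$$

This is the bound in Theorem 2.2 of XLY.

### B.3 Auxiliary results

**Lemma 4.** *Under Assumptions 1 and 2, with $\mu\in\mathcal W$ relaxed to $\|\mu\|_\alpha\le2A$,*

$$
\mathbb E\|\widehat g-\mu f\|_{L^2}^2\lesssim\sum_s\nu_s^2v_s+r^{-2\alpha}.
$$

*Proof.* Fix a record and $\ell\in[r]$. Let $H=m^{-1}\sum_jY_j\phi_\ell(X_j)$, so that $\mathbb EH=\langle\mu f,\phi_\ell\rangle$. Given $U$, the summands are independent with mean $\langle(\mu+U)f,\phi_\ell\rangle$. By Lemma 5, this mean is $O(\ell^{-\alpha})$ and the summands have bounded $\psi_2$ norms.

Hoeffding's inequality says that an average of $m$ independent variables with $\psi_2$ norms at most $B$ deviates from its mean by more than $x$ with probability at most $2e^{-cmx^2/B^2}$ (Vershynin, 2018, Theorem 2.6.2 and Lemma 2.6.8). So, for a constant $C\ge1$,

$$
\mathbb P(|H|>C\ell^{-\alpha}+x)\le2e^{-mx^2/C},\qquad x\ge0.
$$

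Take $C_R\ge C$. Integrating this tail gives

$$
\operatorname{Var}([H]_{R_\ell})\le\mathbb EH^2\lesssim\ell^{-2\alpha}+\frac1m,\qquad
\mathbb E\big|H-[H]_{R_\ell}\big|\lesssim\frac{e^{-\Lambda}}{\sqrt m}\le\frac1{\sqrt{Nm}}.
$$

By independence of the records, the $\ell$th coefficient of $\widehat g$ has mean squared error at most a constant times

$$
\sum_s\nu_s^2\Big(\frac{\ell^{-2\alpha}+1/m}{n_s}+\sigma_{s\ell}^2\Big)+\frac1{Nm}.
$$

The last term is absorbed by the first, since $1/N\le\sum_s\nu_s^2/n_s$ by Cauchy–Schwarz. Sum over $\ell\le r$, noting that $(\sum_\ell R_\ell)^2\lesssim1+r^2\Lambda/m$ because $\alpha>1$. The coefficients beyond $r$ contribute at most $r^{-2\alpha}\|\mu f\|_\alpha^2\lesssim r^{-2\alpha}$. ∎

**Lemma 5 (Standard Sobolev inequalities).** *It holds that $\|g\|_\infty\lesssim\|g\|_\alpha$ and $\|gh\|_\alpha\lesssim\|g\|_\alpha\|h\|_\alpha$.*

*Proof.* Let $a$ and $b$ be the complex Fourier coefficients of $g$ and $h$, and put $\omega_k=(1+|k|)^\alpha$. Then $\|g\|_\alpha\asymp\|\omega a\|_2$, and $\|g\|_\infty\le\|a\|_1\lesssim\|\omega a\|_2$ by Cauchy–Schwarz. Since $\omega_k\le2^\alpha(\omega_j+\omega_{k-j})$, Young's inequality gives $\|\omega(a*b)\|_2\lesssim\|\omega a\|_2\|b\|_1+\|a\|_1\|\omega b\|_2$. ∎

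## C Technical details for Section 3.3

### C.1 Proof of Lemma 3

Let $Z'$ be the output when $D$ is replaced by an independent copy. Let $p$ and $q$ be densities of $(Z,D)$ and $(Z',D)$ with respect to a common measure. The two laws have the same marginals, and the coordinates are independent under $q$. Set

$$
u=(p-e^\epsilon q)_++(q-e^\epsilon p)_+ .
$$

Condition on all the records and the copy, and apply DP to the sections of $\{p>e^\epsilon q\}$ and $\{q>e^\epsilon p\}$. This gives $\int u\le2\delta$. Considering the cases $p\ge q$ and $p<q$ gives, pointwise,

$$
u\le p+q,\qquad |p-q|\le(e^\epsilon-1)q+u\le2\epsilon q+u.
$$

Since $\int\langle h,V\rangle q=0$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\langle h,V\rangle=\int\langle h,V\rangle(p-q)\le
2\epsilon\Big(\int\langle h,V\rangle^2q\Big)^{1/2}+\Big(\int\|h\|_2^2\,u\Big)^{1/2}\Big(\int\|V\|_2^2\,u\Big)^{1/2}. \tag{9}
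$$

The first integral on the right is at most $\lambda\|h\|_{\mathbb P}^2$, by independence and (6). If $\delta=0$, then $u=0$ almost everywhere and (7) follows.

Otherwise, the second integral is at most $2(\|h\|_{\mathbb P}^2\wedge\delta\sup\|h\|_2^2)$. For the third, apply the inequality $x\le\log(1/\delta)+\delta e^{x-1}$ with $x=V_\ell^2/\lambda$:

$$
\int V_\ell^2\,u\le\lambda\{2\delta\log(1/\delta)+4\delta/e\}\le2\lambda\bar\delta .
$$

Summing over $\ell$ and substituting in (9) proves (7).

Finally, $h=\mathbb E(V\mid Z)$ satisfies $\mathbb E\langle h,V\rangle=\|h\|_{\mathbb P}^2$. If this is nonzero, divide (7) by $\|h\|_{\mathbb P}$ and square. ∎

### C.2 Proof of Theorem 2

**Step 1: Two families of distributions.** Put $\kappa=(A\wedge C_U\wedge C_\xi)/4$. In both families $f=1$ and $\mu=\theta^\top\Phi_r$, where $\theta$ ranges over the ball $\mathcal B=\{\theta\in\mathbb R^r:\|\theta\|_2\le\rho\}$. Let $V$ be the score of one record, that is, the gradient in $\theta$ of its log-density.

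*Case 1 (sparse rates).* Take any $r$, with $\rho=\kappa r^{-\alpha}$, $U=0$ and $\xi_j\sim N(0,\kappa^2)$. Then $\|\mu\|_\alpha\le\kappa$, and

$$
V=\kappa^{-2}\sum_{j=1}^m\xi_j\Phi_r(X_j),\qquad \mathbb EVV^\top=m\kappa^{-2}I.
$$

Given the $X_j$, each $V_\ell$ is a centred Gaussian with variance at most $2m/\kappa^2$. Thus (6) holds with $\lambda=8m/\kappa^2$.

*Case 2 (dense rates).* Take $r=1$, $\rho=\kappa$ and $\xi_j=0$. Let $U$ be the constant function $2\kappa\zeta-\theta$, where $\zeta\in\{-1,1\}$ has mean $\theta/(2\kappa)$. Then $U$ is centred, $|U|\le3\kappa$, and every $Y_j$ equals $2\kappa\zeta$. The score $V=\zeta/(2\kappa+\zeta\theta)$ is centred and bounded by $1/\kappa$. Thus (6) holds with $\lambda=2/\kappa^2$.

By the choice of $\kappa$, both families satisfy Assumptions 1 and 2. We treat them together from now on.

**Step 2: An accurate estimator correlates with the score.** Given $\widetilde\mu$, let $\widehat\theta$ be the projection of its first $r$ coefficients onto $\mathcal B$. Then $\|\widehat\theta-\theta\|_2\le\|\widetilde\mu-\mu\|_{L^2}$. It therefore suffices to bound

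$$
\tau^2=\sup_{\theta\in\mathcal B}\mathbb E_\theta\|\widehat\theta-\theta\|_2^2
$$

from below. Let $\beta(\theta)=\mathbb E_\theta\widehat\theta-\theta$, and let $\overline V$ be the sum of the scores of all records.

The conditional mean of $\widehat\theta$ given the raw data is bounded and does not depend on $\theta$. The likelihood of the raw data is Gaussian in Case 1 and polynomial in Case 2. So $\beta$ is continuously differentiable, whatever the protocol, and we may differentiate under the integral. As $\mathbb E_\theta\overline V=0$, this gives

$$
r+\operatorname{div}\beta(\theta)=\mathbb E_\theta\langle\widehat\theta-\theta,\overline V\rangle .
$$

We have $\|\beta\|_2\le\tau$, and the ratio of the surface area of $\mathcal B$ to its volume is $r/\rho$. By the divergence theorem, the average of $\operatorname{div}\beta$ over $\mathcal B$ is at least $-r\tau/\rho$. Hence some $\theta\in\mathcal B$ satisfies

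$$
r-r\tau/\rho\le\mathbb E_\theta\langle\widehat\theta-\theta,\overline V\rangle. \tag{10}
$$

Fix this $\theta$. Since $\widehat\theta$ is a function of $Z$, Cauchy–Schwarz gives

$$
r-r\tau/\rho\le\tau\,\|\mathbb E(\overline V\mid Z)\|_{\mathbb P}. \tag{11}
$$

**Step 3: A private transcript reveals little of the score.** We use two properties of the protocol.

First, $Z$ is $(\epsilon_s,\delta_s)$-DP in each record of server $s$. The messages before the one that uses this record do not depend on it, and the later ones are post-processing.

Second, the batches are conditionally independent given $Z$. To see this, reveal the messages one at a time. The batches are independent at the start. Given the earlier messages, the next one is generated from a single batch. Conditioning on it changes the law of that batch alone and preserves independence.

Let $W_k$ be the sum of the scores in batch $k=(s,t)$, and put $h_k=\mathbb E(W_k\mid Z)$. For $k\ne k'$, conditional independence followed by unconditional independence gives

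$$
\mathbb E\langle h_k,h_{k'}\rangle=\mathbb E\langle W_k,W_{k'}\rangle=0.
$$

Jensen's inequality gives $\|h_k\|_{\mathbb P}^2\le\|W_k\|_{\mathbb P}^2\le\lambda rb_s^t$. Lemma 3 and the triangle inequality give $\|h_k\|_{\mathbb P}^2\le8\lambda(b_s^t)^2(\epsilon_s^2+r\bar\delta_s)$. Therefore

$$
\|\mathbb E(\overline V\mid Z)\|_{\mathbb P}^2=\sum_k\|h_k\|_{\mathbb P}^2\le8\lambda J(r). \tag{12}
$$

Together, (11) and (12) yield

$$
\tau^2\ge\frac{r^2}{16\lambda J(r)+2r^2/\rho^2}.
$$

Cases 1 and 2 give the two terms of (5). This proves part 1.

**Step 4: Homogeneous design.** Since $\sum_t(b_s^t)^2\le n_s^2$, the hypothesis on $\delta$ gives $J(r)\lesssim rSn\wedge Sn^2\epsilon^2$ for $r\le r_*$. In particular $mJ(r_*)\lesssim r_*^{2\alpha+2}$. So (5) gives

$$
\mathcal R\gtrsim r_*^{-2\alpha}\vee\{(Sn\wedge Sn^2\epsilon^2)+1\}^{-1}\gtrsim\Psi\wedge1,
$$

which is part 2.

**Step 5: Single server.** The two non-private terms of $\Psi$ follow from (5) and $J(r)\le rn$. For the other two, apply (7) to each record with $h=\widehat\theta-\theta$, for which $\|h\|_{\mathbb P}\le\tau$ and $\sup\|h\|_2\le2\rho$. Then (10) gives

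$$
r-r\tau/\rho\le2n\epsilon\sqrt\lambda\,\tau+4\rho\,n\delta\sqrt{\lambda r\log(e/\delta)} .
$$

Since $\lambda\lesssim m$, the hypothesis makes the last term $O(\rho\sqrt r)$. Run the argument on a ball smaller by a constant factor, keeping $\kappa$ and $\lambda$ fixed, so that this term is at most $r/2$. Then

$$
\tau^2\gtrsim\frac{r^2}{\lambda n^2\epsilon^2+r^2/\rho^2}.
$$

Case 1 with $r=\lceil(n^2m\epsilon^2)^{1/(2\alpha+2)}\rceil$ gives $(n^2m\epsilon^2)^{-\alpha/(\alpha+1)}\wedge1$. Case 2 gives $(n\epsilon)^{-2}\wedge1$. This proves part 3. ∎
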